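# A Worst-Case Square-Root Law for Load Sharing by Uncalibrated Cooperative Manipulators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, how accurately cooperative manipulators can track a trajectory with optimal load sharing when their closed-chain geometry is unknown and their only sensors are encoders with error at most $\delta$. The chain is assumed rigid and nonsingular. Its kinematics and the reference have $p\ge3$ bounded derivatives, and its dynamics have $p-2$.

A controller is constructed in which one arm knows the task and every other motor uses only its own encoder and a common clock. It is tuned from coarse bounds and needs no model, parameter guess, communication or excitation condition. For small $\delta$ and after a short transient, its torques are within $O(\delta^{1/2-1/p})$ of those of the ideal model-based controller. It can respect torque limits on any motion that is feasible with a margin, however weak the leading arm is.

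Conversely, no deterministic controller, even a centralized one, achieves a better worst-case order against small geometric errors combined with a small unknown load. This is proved for drifting base and grasp poses whenever the required force is nonzero, and for a static kinematic error on the first pass along a nondegenerate path. With the geometry known, the optimal order is $\delta^{1-2/p}$. In these settings, lack of calibration costs exactly a square root, and lack of communication costs only a further constant factor.

## 1 Introduction

A payload that is too heavy for one arm can be carried by several. The arms then form a closed chain with more motors than degrees of freedom, so the controller must divide the load as well as produce the motion. The best division depends on the geometry of the chain. That geometry changes with each grasp, and it drifts when a gripper slips or a base moves.

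Aghili [1, 2] showed that the relative pose of two grippers can be learned from their velocities while a minimum-norm inverse dynamics controller is running, without force sensors or external metrology. Convergence is established when the axis of rotation keeps changing and the initial parameter error is small. That analysis assumes exact measurements, known dynamics, known forward kinematics and a central controller. It raises a more basic question: how well can a team share a load using imperfect encoders alone, and how much is lost by not calibrating it?

Earlier work addresses parts of this question. Closed chains can be calibrated from dedicated, sufficiently rich motions [3, 4]. Uncertain grasps have been treated by adaptive force/velocity control [5] and by distributed adaptation over a network [6]. Culbertson, Slotine and Schwager [7] obtain almost global tracking with unknown inertia and grasp positions from a shared state measurement, without optimizing the load distribution. Optimal distribution for known geometry is studied in [8]. Cooperation without messages has been achieved through force consensus in the plane [9], a preliminary estimation stage [10] and adaptive compliance [11]. To our knowledge, no earlier result gives optimal load sharing with neither a model nor communication, or identifies the best accuracy attainable without calibration.

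Our starting point is a feature of [1]: the matrix that relates the velocities of the two arms also relates their minimum-norm forces. More generally, each motor's optimal torque is determined by its displacement under one virtual motion of the payload. We let a leading arm perform a very small copy of that motion, and each motor reads its share from its own encoder. Symmetry of the mass matrix lets the leader correct the motion without knowing the mechanism. A matching lower bound comes from geometric errors that almost vanish along the path the controller actually produces, yet change the optimal torques.

Several ingredients are classical. These are signalling through the plant [12], the conflict between probing and control [13], multiplier iteration [14] and the Chen–Fliess expansion [15]. Carrying a gradient through a reciprocal physical system on a small, locally read signal is the idea of frequency propagation [16]. The calibrated exponent $1-2/p$ is the familiar one for estimating a second derivative from noisy data [17]. The contributions here are the controller, its nonlinear closed-loop analysis, and the proof that $1/2-1/p$ is the optimal exponent for deterministic controllers in the two uncertainty models of Section 2.3.

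## 2 Cooperation Control with Unknown Kinematics

### 2.1 On-line Estimation of the Load Shares

Let $x\in\mathbb R^d$ be the joint coordinates of one arm, called the leader. Let $q\in\mathbb R^n$, $n>d$, be the coordinates of all actuated joints. We assume that loop closure determines $q$ from $x$:

$$
q=\phi(t,x),\qquad J=\partial\phi/\partial x. \tag{1}
$$

The first $d$ components of $\phi$ equal $x$, so $J^TJ\succeq I$. With torques $\tau\in\mathbb R^n$ and a symmetric positive definite mass matrix $M$, the dynamics are

$$
M(t,x)\ddot x+b(t,x,\dot x)=J^T\tau,\qquad\text{or}\qquad \ddot x=f+G\tau, \tag{2}
$$

where $f=-M^{-1}b$ and $G=M^{-1}J^T$. Encoder $j$ returns $y_j(t)$ with $|y_j-q_j|\le\delta$. The errors are otherwise arbitrary.

Give each motor a smooth function $\sigma_j$ with $\sigma_j(0)=0$ and $0<\sigma_j'\le1$, and let $\sigma$ act componentwise. For a reference $x_d$ and gains $k_P,k_D>0$, put

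$$
a_d(t,x,v)=\ddot x_d-k_D(v-\dot x_d)-k_P(x-x_d).
$$

The *ideal torque* $\tau^*(t,x,v)$ is defined by

$$
\tau^*=\sigma(J\lambda^*),\qquad J^T\sigma(J\lambda^*)=Ma_d+b. \tag{3}
$$

These are the Lagrange conditions for minimizing the strictly convex cost $\sum_j\int_0^{\tau_j}\sigma_j^{-1}$ among the torques that produce the acceleration $a_d$. When $\sigma$ is the identity, $\tau^*$ is the minimum-norm inverse dynamics law with the true parameters. Bounded $\sigma_j$ will be used for torque limits. For any applied torque,

$$
\ddot x=a_d+G(\tau-\tau^*). \tag{4}
$$

Thus $\tau-\tau^*$ measures the load-sharing error and also controls the tracking error.

Let $x^\circ$ solve $\ddot x=a_d$ from the actual initial state. This *ideal motion* converges exponentially to $x_d$. The *tube* of radius $r$ is the set of $(t,x,v)$ with $0\le t\le T$ and $|x-x^\circ(t)|+|v-\dot x^\circ(t)|\le r$. The horizon $T$ may be infinite. For an integer $p\ge3$ and constants $K\ge1$, $r>0$, we assume the following.

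1. On the tube, the derivatives of $\phi$ of orders $1,\dots,p$ are continuous and bounded in norm by $K$. So are $M$, $M^{-1}$, $b$ and their derivatives up to order $p-2$.
2. The derivatives of $x_d$ of orders $1,\dots,p$ are continuous and bounded by $K$. The initial position and velocity errors are at most $K$.
3. At each point of the tube, (3) has a solution with $|\lambda^*|\le K$.

For minimum-norm sharing, Assumption 3 follows from the other two after enlarging $K$. The map $\lambda\mapsto J^T\sigma(J\lambda)$ has a uniformly positive definite Jacobian on bounded sets. Hence $\lambda^*$ is unique, and $\tau^*$ and

$$
\xi^*=M\lambda^*
$$

have bounded derivatives up to order $p-2$. By symmetry of $M$, we have $\tau^*=\sigma(G^T\xi^*)$.

In Sections 2.1 and 2.2, the constants $C,c>0$ and those in $O(\cdot)$ depend only on $n,p,K,r,k_P,k_D,\sigma$ and a design integer $R$ introduced below.

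Divide time into periods beginning at $t_k=kh$, where $h\le1$. A subscript $k$ on a function of the state means evaluation at $(t_k,x(t_k),\dot x(t_k))$. For an integer $0\le m\le p-3$, set

$$
\varepsilon=h^{p/2-1},\qquad L=(p-2)(m+1)+2,\qquad N=(p-2)(L-1)+1. \tag{5}
$$

During period $k$ the torque has the form

$$
\tau(t_k+hs)=u_k(s)+\varepsilon L(L-1)s^{L-2}\begin{bmatrix}\xi_k\\0\end{bmatrix},\qquad 0\le s<1, \tag{6}
$$

where $u_k$ is a polynomial of degree at most $m$. The second term is the *probe*, and only the leader applies it.

Each joint samples its encoder at $s=0,1/N,\dots,1$ and interpolates by a polynomial of degree at most $N$. Collect the coefficients of $s^l$ in $Y_{k,l}\in\mathbb R^n$, and write $Y^x_{k,l}$ for the first $d$ components. Define

$$
\mu_k=\frac{Y_{k,L}}{\varepsilon h^2},\qquad
\rho_k=\frac{2Y^x_{k,2}}{h^2}-a_d\Big(t_k,Y^x_{k,0},\frac{Y^x_{k,1}}{h}\Big). \tag{7}
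$$

At the end of the period, each joint knows its own component of $\mu_k$, and the leader knows $\rho_k$.

**Proposition 1.** *Suppose that Assumptions 1–3 hold, $\delta\le h^p$, the state stays in the tube during period $k$, and $|u_k(s)|,|\xi_k|\le C$. Then*

$$
\mu_k=G_k^T\xi_k+O(\varepsilon),\qquad
\rho_k=G_k\big(u_k(0)-\tau_k^*\big)+O(h^{p-2}). \tag{8}
$$

**Proof.** Put $X_0=\partial_t+v\cdot\partial_x+f\cdot\partial_v$ and $\tau_0=1$. For $j\ge1$, let $X_j$ be differentiation in $v$ along the $j$th column of $G$. Along the motion, $d/dt=\sum_{j=0}^n\tau_jX_j$. Regard each $\tau_j$ as a function of $s$. Integrating this identity $p$ times gives

$$
q(t_k+hs)=\sum_{l=0}^{p-1}h^l\sum_{j_1,\dots,j_l}(X_{j_l}\cdots X_{j_1}\phi)_k
\int_{0\le s_l\le\dots\le s_1\le s}\prod_{i=1}^l\tau_{j_i}(s_i)\,ds_i+O(h^p). \tag{9}
$$

To justify the remainder, note that $X_j\phi=0$ for $j\ge1$, and that $X_0\phi=\partial_t\phi+Jv$ does not involve $f$ or $G$. Words of length $p$ therefore contain at most $p$ derivatives of $\phi$ and $p-2$ derivatives of $f$ and $G$, so they are bounded. No derivative of the torque is needed.

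Expand the torques in (9) into monomials. Since $j_1=0$, a term of length $l\ge1$ has at most $l-1$ nonconstant factors. Consequently:

- A term with no probe factor has degree at most $l+(l-1)m\le L-1$.
- A term with a probe factor has $l\ge2$ and degree at least $l+L-2$.
- Every term has degree at most $l+(l-1)(L-2)\le N$.

The sum in (9) is thus a polynomial of degree at most $N$, and only the probe terms with $l=2$ contribute to $s^L$. Their total coefficient is

$$
\varepsilon h^2J_kM_k^{-1}\xi_k=\varepsilon h^2G_k^T\xi_k.
$$

The coefficients of $1,s,s^2$ are $q(t_k)$, $h\dot q(t_k)$ and $h^2\ddot q(t_k^+)/2$.

Interpolation is a fixed linear map that reproduces polynomials of degree at most $N$. It therefore recovers each coefficient with error $O(h^p+\delta)=O(h^p)$. The first claim follows from $h^{p-2}/\varepsilon=\varepsilon$. The second follows from (4), since the probe vanishes at $s=0$. ∎

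If the leader chooses $\xi_k$ close to $\xi_k^*$, each motor therefore obtains its optimal torque approximately as its component of $\sigma(\mu_k)$.

### 2.2 Design of the Coordination Control

The leader must find $\xi^*$, and all motors must compensate for the measurement delay. Ordinary high-order extrapolation amplifies errors, so we use widely spaced nodes.

For a sequence $(a_i)$ and an integer $R\ge1$, let $\mathcal P_i[a](s)$ be the polynomial of degree at most $m$ that equals $a_{i-lR}$ at $s=-lR$ for $l=0,\dots,m$. Appendix A proves two estimates for $0\le s\le2$. First,

$$
|\mathcal P_i[a](s)-a_i|\le\eta\max_l|a_{i-lR}|,\qquad \eta\to0\ \text{ as }R\to\infty. \tag{10}
$$

Second, let $\Theta$ be $\xi^*$ or $\tau^*$, evaluated along the actual motion. If $h$ is small, the state is in the tube of radius $r/2$ at $t_{i-mR}$, and it then remains in the full tube, we have

$$
|\mathcal P_i[\Theta](s)-\Theta(t_i+hs)|\le Ch^{m+1}+Ch\sup_{[t_{i-mR},\,t_i+hs)}|\tau-\tau^*|. \tag{11}
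$$

Take $m=\lceil p/2\rceil-2$, so that $h^{m+1}\le\varepsilon$, and put $W=2mR+2$. The control law is (6) with

$$
\begin{aligned}
u_k(s)&=\mathcal P_{k-1}[\sigma(\mu)](1+s) && (k>mR),\\
\xi_k&=\mathcal P_{k-2}[\zeta](2),\qquad \zeta_i=\xi_i-\gamma\rho_{i+1} && (k\ge W).
\end{aligned} \tag{12}
$$

For smaller indices, $u_k=0$ and $\xi_k=0$ respectively. Each joint computes its own component of the first line, and the leader computes the second. All required readings are available at $t_k$, and no estimated matrix is inverted.

For example, when $p=3$ the entire follower law is to hold, during the next period, the torque

$$
\sigma_j\Big(\tfrac92h^{-5/2}\big[y_j(t_k+h)-3y_j(t_k+\tfrac{2h}3)+3y_j(t_k+\tfrac h3)-y_j(t_k)\big]\Big).
$$

**Proposition 2.** *Let Assumptions 1–3 hold, let $\gamma=1/(2K^4)$, and let $R$ be sufficiently large. There is $h_0>0$ such that, whenever $h\le h_0$ and $\delta\le h^p$, the controller (6), (7), (12) keeps the state in the tube and gives*

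$$
|\tau-\tau^*|\le C\big(\varepsilon+e^{-ct/h}\big), \tag{13}
$$

$$
|x-x^\circ|+|\dot x-\dot x^\circ|\le C\big(\varepsilon+he^{-ct}\big). \tag{14}
$$

*In particular, for small $\delta>0$ the choice $h=\delta^{1/p}$ gives torque error $O(\delta^{1/2-1/p})$ after a time $O(\delta^{1/p}\log(1/\delta))$.*

**Proof.** Put $g=K^2$. On the tube, $\|G\|,|\xi^*|,|\tau^*|\le g$ and $GG^T\succeq g^{-1}I$. Let $\underline\sigma$ be the least value of any $\sigma_j'$ on $[-2g^2,2g^2]$, and put $\alpha=\underline\sigma/(2g^3)\le1/2$. Take $R$ large enough that $\eta\le\alpha/4$. Define

$$
D_k=|\xi_k-\xi_k^*|,\qquad U_k=\sup_{[t_k,t_{k+1})}|\tau-\tau^*|,\qquad Z_k=\max\{D_k,\,U_k/(4g)\}.
$$

Assume inductively that $Z_i\le g$ for $i<k$, and that the state lies in the tube of radius $r/2$ up to $t_k$. By Proposition 1 and (10), $u_k$ and $\xi_k$ are bounded independently of $h$ and $k$. The state moves by $O(h)$ during period $k$, so it stays in the full tube. For $k<W$, the probe is zero and $u_k=O(\varepsilon)$, which gives $Z_k\le g$.

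Now let $k\ge W$ and $\bar Z=\max_{k-W\le i<k}Z_i$. For $i<k$, the mean value theorem gives

$$
\Delta_i:=\sigma(G_i^T\xi_i)-\tau_i^*=\Sigma_iG_i^T(\xi_i-\xi_i^*),
$$

where $\Sigma_i$ is diagonal with entries in $[\underline\sigma,1]$. The matrix $G_i\Sigma_iG_i^T$ is symmetric, with eigenvalues in $[\underline\sigma/g,\,g^2]$. Therefore

$$
|\Delta_i|\le gD_i,\qquad |\xi_i-\xi_i^*-\gamma G_i\Delta_i|\le(1-\alpha)D_i. \tag{15}
$$

By (8), $\sigma(\mu_i)=\tau_i^*+\Delta_i+O(\varepsilon)$. Substitute this in (12) and use (11). For $mR<i\le k$ we obtain

$$
u_i(s)-\tau^*(t_i+hs)=\mathcal P_{i-1}[\Delta](1+s)+O\Big(\varepsilon+h\max_{i-1-mR\le l\le i}U_l\Big). \tag{16}
$$

Take $i=k$. The probe is $O(\varepsilon)$, so $U_k\le2g\bar Z+C(\varepsilon+h\bar Z+hU_k)$. For small $h$ this implies

$$
U_k/(4g)\le\tfrac34\bar Z+C\varepsilon.
$$

Next let $i=k-2-lR$ with $0\le l\le m$. Combining (8), (10), (16) and $G_{i+1}=G_i+O(h)$ gives

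$$
|\rho_{i+1}-G_i\Delta_i|\le\eta g^2\bar Z+C(\varepsilon+h\bar Z).
$$

By (15), it follows that $|\zeta_i-\xi_i^*|\le(1-\alpha+\eta/2)\bar Z+C(\varepsilon+h\bar Z)$. Apply (10) to $\zeta-\xi^*$ and (11) to $\xi^*$ to get

$$
D_k\le(1+\eta)(1-\alpha+\eta/2)\bar Z+C(\varepsilon+h\bar Z).
$$

The leading factor is at most $1-5\alpha/8$. For small $h$, the two estimates together give

$$
Z_k\le(1-\alpha/2)\bar Z+C\varepsilon. \tag{17}
$$

Hence $Z_k\le g$ for small $h$. Iterating (17) gives $Z_k\le g(1-\alpha/2)^{\lfloor k/W\rfloor}+C\varepsilon$, which proves (13) through period $k$.

By (4), $x-x^\circ$ is the response, from rest, of a stable linear system to the input $G(\tau-\tau^*)$. This proves (14) up to $t_{k+1}$, with constants independent of $k$. Its right-hand side is at most $r/2$ for small $h$, which closes the induction. ∎

The next result shows that the uncalibrated team retains the lifting capacity of a calibrated one, up to any margin. It also gives exact convergence when the encoders are exact.

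**Proposition 3.**

*(a) Let Assumptions 1 and 2 hold, and let $\bar\tau_j>0$ be torque limits. Suppose that $x^\circ$ can be produced with $|\tau_j|\le(1-4\beta)\bar\tau_j$ for some $0<\beta<1/4$. Then $\sigma$, $K$, $r$, $R$ and $h_0$ can be chosen so that Proposition 2 applies and $|\tau_j(t)|\le\bar\tau_j$ at all times.*

*(b) Let Assumptions 1–3 hold with $p=3$ and $T=\infty$, and let $\delta=0$. Use periods of length $h_k=h/\sqrt{k+1}$ with $h$ small. Then $\tau-\tau^*\to0$, $x-x_d\to0$ and $\dot x-\dot x_d\to0$.*

**Proof.** (a) The first block of $J$ is the identity. By adjusting the leader's torques and shrinking $r$, we can therefore write $Ma_d+b=J^T\tau^0$ throughout the tube, with $|\tau_j^0|\le(1-3\beta)\bar\tau_j$.

Set $s_j=(1-2\beta)\bar\tau_j$ and $\sigma_j(z)=s_j\tanh(z/s_j)$. With $z=J\lambda$, equation (3) is the stationarity condition for

$$
\sum_j\big[s_j^2\log\cosh(z_j/s_j)-\tau_j^0z_j\big]\ \ge\ \sum_j\big[\beta\bar\tau_j|z_j|-s_j^2\log2\big].
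$$

The left side vanishes at $\lambda=0$, and $|\lambda|\le|z|$. A uniformly bounded minimizer therefore exists, which verifies Assumption 3.

Choose $R$ so that also $\eta\le\beta$. By (10), the $j$th component of $u_k$ has magnitude at most $(1+\beta)s_j\le(1-\beta)\bar\tau_j$. For small $h$, the probe fits within the remaining margin.

(b) Here $m=0$ and $W=2$, so extrapolation just holds the last value and equal spacing is never used. With $\varepsilon_k=\sqrt{h_k}$, the proof of (17) gives

$$
Z_k\le(1-\alpha/2)\max(Z_{k-1},Z_{k-2})+C\sqrt{h_{k-2}}.
$$

The geometric transient has time integral $O(h)$, so the state stays in the tube as before. Taking upper limits gives $Z_k\to0$. Since $\sum h_k=\infty$, the claims follow from (4). ∎

### 2.3 The Limit of Self-Tuning Accuracy

We now show that the exponent in Proposition 2 cannot be improved, even in a small neighbourhood of a known mechanism.

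Fix a nominal $C^\infty$ mechanism, a $C^\infty$ reference and an initial state satisfying Assumptions 1–3. Fix also a window $0<T_0<T<\infty$. Write $\lambda_\circ=\lambda^*(T,x^\circ(T),\dot x^\circ(T))$. We consider two kinds of geometric error $\theta$.

**(D) Drifting base and grasp.** Two nonsingular six-joint arms have known forward kinematics $F_1,F_2$, with values in $SE(3)$. The closure equation is

$$
F_2(q_2)=H_B\,e^{\theta_B(t)}F_1(x)\,e^{\theta_G(t)}H_G.
$$

Here $H_B,H_G$ are the nominal transforms, $q_2$ is the second arm's joint vector, and $\theta=(\theta_B,\theta_G)\in se(3)^2$. This is the kinematic model of [1], with its unknown poses allowed to drift. We require only $\lambda_\circ\ne0$, meaning that the required force at time $T$ is nonzero.

**(S) Static kinematic error.** The last joint obeys $q_n=\phi_n+\theta(x)$, with $\theta$ an unknown scalar function. We require that $\lambda_\circ$ and $\dot x^\circ(T)$ be linearly independent, and that $x^\circ(t)\ne x^\circ(T)$ for $t<T$.

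Denote the perturbed kinematics and Jacobian by $\phi_\theta$ and $J_\theta$. The geometric error may also change $M$ and $b$. As in Lagrange's equations, these are taken to depend smoothly on $\theta^{[2]}$, the list of $\theta$ and its derivatives up to order two. Including an unknown load $w$, expressed as an acceleration, the dynamics become

$$
\ddot x=a(t,x,\dot x,\tau,\theta^{[2]})+w(t),\qquad \|\theta\|_{C^p}\le\kappa,\quad \|w\|_{C^{p-2}}\le\kappa. \tag{18}
$$

The function $a$ is smooth and affine in $\tau$, and its coefficient of $\tau$ does not depend on $\dot x$.

We fix a sufficiently small $r$ and then any sufficiently small $\kappa>0$. By compactness and the implicit function theorem, all mechanisms in (18) satisfy Assumptions 1–3 with a common $K$. Constants may now depend on all these fixed data.

A *deterministic controller* is any causal map from encoder records to piecewise continuous torques for which the closed loop is well posed. It may know $\delta$, the nominal model, the reference and the initial state. Its error in a run is

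$$
\mathcal E=\sup_{T_0\le t\le T}|\tau(t)-\tau^*(t,x(t),\dot x(t))|, \tag{19}
$$

where $\tau^*$ belongs to the true mechanism. We set $\mathcal E=\infty$ if the state leaves the tube. The *worst-case error* is the supremum over (18) and all admissible encoder errors.

**Proposition 4.** *In case (D) and in case (S), for all sufficiently small $\delta$, every deterministic controller has worst-case error at least $c\,\delta^{1/2-1/p}$.*

**Proof.** Put $h=\delta^{1/p}$, $\varepsilon=h^{p/2-1}$ and $A=c_0\varepsilon$, where $0<c_0\le1$ will be chosen small. Then

$$
\varepsilon Ah^2=c_0\delta,\qquad \varepsilon Ah^{2-p}=c_0.
$$

The constants below do not depend on $c_0$, $\delta$ or the controller.

Suppose a controller has worst-case error at most $A$. Run it with $\theta=0$, $w=0$ and exact encoders, obtaining $x(t)$ and $\tau(t)$. Let $x^\flat$ solve $\ddot x=a_d$ from the state reached at $T_0$. Put $e=x-x^\flat$ and $\tau^\flat=\tau^*(t,x^\flat,\dot x^\flat)$. By (4),

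$$
|e|+|\dot e|+|\ddot e|+|\tau-\tau^\flat|\le CA\qquad\text{on }[T_0,T]. \tag{20}
$$

Appendix B constructs from this run a geometric error $\theta=\theta^0+\theta^1$ with four properties.

- **(i)** $\|\theta^0\|_{C^p}\le C\varepsilon$, $\|\theta^1\|_{C^2}\le C\varepsilon A$ and $\|\theta^1\|_{C^p}\le Cc_0$.
- **(ii)** $|\phi_\theta(t,x(t))-\phi(t,x(t))|\le Cc_0\delta$ on $[0,T]$.
- **(iii)** $\theta$ vanishes near $(t,x(t))$ for $t\le T_0$, and $\theta^0$ vanishes near $(T_0,x(T_0))$.
- **(iv)** $|(J_\theta-J)\lambda^*|\ge c\varepsilon$ at the final state of the run.

Appendix C then constructs a load with $\|w\|_{C^{p-2}}\le C(\varepsilon+c_0)$ such that the mechanism $(\theta,w)$, driven by the same torque $\tau(t)$, follows a path $x+z$ with

$$
|z|\le Cc_0\delta\qquad\text{on }[0,T]. \tag{21}
$$

For small $c_0$ and $\delta$, this mechanism belongs to (18). By (ii) and (21), its joint coordinates differ from those of the nominal run by at most $\delta$. Its encoders may therefore return exactly the nominal record, and the controller then does apply $\tau(t)$.

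Mark quantities of the second run by a tilde, and evaluate at time $T$. Both runs have error at most $A$, so

$$
|\sigma(J\lambda^*)-\sigma(\tilde J\tilde\lambda^*)|\le2A.
$$

Each $\sigma_j'$ is bounded below on bounded sets, so $|J\lambda^*-\tilde J\tilde\lambda^*|\le CA$. The first $d$ rows give $|\lambda^*-\tilde\lambda^*|\le CA$. By (21), $\tilde J=J_\theta(T,x(T))+O(\delta)$. Hence

$$
|(J_\theta-J)\lambda^*|\le C(c_0\varepsilon+\delta).
$$

Since $\delta=o(\varepsilon)$, this contradicts (iv) when $c_0$ and then $\delta$ are small. ∎

In case (D), the perturbation vanishes before $T_0$ and the reference may be persistently exciting. Thus neither earlier calibration nor excitation removes the obstruction.

**Proposition 5.** *If a centralized deterministic controller is told $\theta$ but not $w$, the optimal worst-case error has order $\delta^{1-2/p}$.*

**Proof.** Put $h=\delta^{1/p}$. For the upper bound, $G$ is now known. Omit the probe from (6), take $m=p-3$, and replace the measured $\mu_k$ by $G(t_k,Y^x_{k,0})^T\xi_k$. The errors in (8) and the term $h^{m+1}$ in (11) are then all $O(h^{p-2})$. The proof of Proposition 2 applies with $h^{p-2}$ in place of $\varepsilon$.

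For the lower bound, take $\theta=0$ and compare $w=0$ with

$$
w(t)=c_0h^{p-2}\chi\big((t-T)/h\big)\nu.
$$

Here $\nu$ is a unit vector, and $\chi$ is smooth, vanishes on $(-\infty,-1]$ and has $\chi(0)=1$. This load is admissible for small $c_0$.

We may assume that the run with $w=0$ and exact encoders has error at most one, so its torque is bounded on the window. Under the same torque, Gronwall's inequality on $[T-h,T]$ shows that the difference $z$ of the motions satisfies $|z|\le Cc_0h^p$ and $|\dot z|\le Cc_0h^{p-1}$. For small $c_0$, the two encoder records can again coincide. At time $T$,

$$
\ddot z+k_D\dot z+k_Pz=c_0h^{p-2}\nu+O(h^{p-1}).
$$

By (4), the left side is the difference of $G(\tau-\tau^*)$ between the two runs. One of them therefore has error at least $ch^{p-2}$. ∎

Propositions 2, 4 and 5 combine into the main result.

**Theorem.** *Suppose that*

1. *the nominal mechanism and the reference are smooth and satisfy Assumptions 1–3 with $p\ge3$;*
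2. *the uncertainty is (18), of type (D) or (S), with $r$ and $\kappa$ sufficiently small;*
3. *controllers are deterministic, and encoder errors are arbitrary subject to the bound $\delta$.*

*Then, as $\delta\to0$, the least worst-case value of (19) has the following order.*

| Information available to the team | Optimal error |
|---|---|
| Known geometry, central controller | $\Theta(\delta^{1-2/p})$ |
| Unknown geometry, central controller with the nominal model | $\Theta(\delta^{1/2-1/p})$ |
| Unknown geometry, local encoders and a common clock, reference known only to the leader | $\Theta(\delta^{1/2-1/p})$ |

*The controller (6), (7), (12) attains the last two rates, and uses only bounds on the mechanism for its tuning.*

## 3 Conclusions

On a smooth, rigid and nonsingular closed chain, a small probe from one arm lets every motor read its optimal load share from its own encoder. The resulting controller needs neither the excitation condition nor the initial parameter estimate of [1]. It also dispenses with the dynamic model, the followers' kinematics and communication. In the two uncertainty models considered, its worst-case error has the optimal order among deterministic controllers, and that order is the square root of the calibrated one.

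The controller does need a common clock and a fully actuated leader. Backlash, discontinuous friction and flexible modes are outside the model. The constants have not been optimized, and no experiments are reported. The lower bound does not cover randomized controllers or stochastic noise. Nor does it cover a geometry described by finitely many exactly constant parameters, for which a single calibration may do better.

## Appendix A

Let $\ell_0,\dots,\ell_m$ be the Lagrange polynomials for the nodes $0,-1,\dots,-m$. Then $\mathcal P_i[a](s)=\sum_l\ell_l(s/R)a_{i-lR}$. Thus (10) holds with

$$
\eta=\max_{0\le s\le2}\Big(|\ell_0(s/R)-1|+\sum_{l\ge1}|\ell_l(s/R)|\Big)=O(1/R).
$$

For (11), let $x^\flat$ solve $\ddot x=a_d$ from the actual state at $t_{i-mR}$. The interval concerned has length at most $(mR+2)h$, so this solution stays in the tube for small $h$. By (4), its state differs from the actual state by at most $Ch\sup|\tau-\tau^*|$.

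Along $x^\flat$, the function $\Theta$ has a bounded derivative of order $m+1\le p-2$. Its extrapolation error is therefore $O(h^{m+1})$ by Taylor's theorem. Since $\Theta$ is Lipschitz in the state and the extrapolation weights are bounded, (11) follows.

## Appendix B

This appendix constructs $\theta$ with properties (i)–(iv).

Fix a smooth function $\varrho$ supported in $[0,1]$ with $\int\varrho=1$ and $\int s\varrho(s)\,ds=0$. Write $\bar P(t)=\int\varrho(s)P(t-hs)\,ds$. Suppose that $P'$ is Lipschitz and $|P|,|P'|,|P''|\le B$. Taylor's theorem and differentiation of the kernel give

$$
|P-\bar P|\le CBh^2,\qquad |P'-\bar P'|\le CBh,\qquad |\bar P^{(i)}|\le CBh^{-\max(i-2,0)}\quad(0\le i\le p). \tag{22}
$$

Note also that $x^\flat-x^\circ$ solves a fixed linear equation with data $O(r)$. Its derivatives up to order $p$ are therefore $O(r)$ on bounded intervals.

**Case (D).** Extend $e$ by zero before $T_0$. Since $e(T_0)=\dot e(T_0)=0$, (22) applies to $e$ with $B=CA$. Put $\hat x=x^\flat+\bar e$.

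Let $J_1,J_2$ be the tool-frame Jacobians of the arms. The twist $J_1(x^\circ(T))\lambda_\circ$ is nonzero, and $se(3)$ has trivial centre. We can therefore fix $\Omega\in se(3)$ whose bracket with this twist is nonzero. Let $\chi$ be smooth, zero for $t\le(T_0+T)/2$, and equal to one at $T$. Define

$$
\theta_G=\varepsilon\chi(t)\Omega,\qquad \theta_B=-\mathrm{Ad}_{F_1(\hat x(t))}\theta_G.
$$

Let $\theta^0$ be the same pair with $x^\flat$ in place of $\hat x$, and let $\theta^1=\theta-\theta^0$. Property (iii) and the bound on $\theta^0$ are immediate.

By the chain rule and (22), each term of the $i$th derivative of $\theta^1$ contains $\varepsilon$ and at least one factor $A$. Its total power of $1/h$ is at most $\max(i-2,0)$. This proves (i).

By construction, $e^{\theta_B}F_1(\hat x)e^{\theta_G}=F_1(\hat x)$. Thus $\phi_\theta-\phi$ is locally a smooth function of $(\varepsilon\chi,\hat x,x)$ that vanishes when $\varepsilon\chi=0$ and also when $x=\hat x$. Along the run it is bounded by

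$$
C\varepsilon|x-\hat x|=C\varepsilon|e-\bar e|\le C\varepsilon Ah^2.
$$

This proves (ii).

The second arm's block of $J_\theta$ is $J_2(q_2)^{-1}\mathrm{Ad}_{H_G}^{-1}e^{-\mathrm{ad}\,\theta_G}J_1(x)$. By (ii), $q_2$ has changed by only $O(\delta)$. At time $T$, the corresponding block of $(J_\theta-J)\lambda^*$ is therefore

$$
-\varepsilon J_2^{-1}\mathrm{Ad}_{H_G}^{-1}[\Omega,J_1\lambda^*]+O(\varepsilon^2+\delta).
$$

For small $r$ the bracket is bounded away from zero, which proves (iv).

**Case (S).** Let $\nu_1$ be the unit vector along $\dot x^\circ(T)$. Choose a unit vector $\nu_2\perp\nu_1$ with $\nu_2^T\lambda_\circ\ne0$. Fix $\iota>0$ such that $T-2\iota>T_0$ and $\nu_1^T\dot x^\circ>0$ on $[T-2\iota,T+2\iota]$, extending the reference smoothly past $T$ if necessary.

For small $r$, the path $x^\flat$ satisfies $\nu_2^Tx^\flat=Y(\nu_1^Tx^\flat)$ on this interval, for a function $Y$ of bounded $C^p$ norm. The function

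$$
E(x)=\nu_2^Tx-Y(\nu_1^Tx)
$$

vanishes along $x^\flat$. Define $P$ by $P(\nu_1^Tx(t))=E(x(t))$ for $T-\iota\le t\le T$. On this interval $\nu_1^T\dot x$ is bounded below and $\ddot x$ is bounded, so (20) gives $|P|,|P'|,|P''|\le CA$. Extend $P$ by its tangent lines at both ends.

The compact set $x^\circ([0,T-\iota])$ does not contain $x^\circ(T)$. Fix a smooth cutoff $\chi(x)$ that equals one near $x^\circ(T)$ and is supported in a small ball at positive distance from that set. For small $r$, the function $E$ is defined on this ball, the run avoids the ball until time $T-\iota$, and $\chi=1$ near $x(T)$. Set

$$
\theta^0=\varepsilon\chi E,\qquad \theta^1(x)=-\varepsilon\chi(x)\bar P(\nu_1^Tx).
$$

Property (iii) holds by the choice of $\chi$, and (i) follows from (22). Along the run, $\theta=\varepsilon\chi\,(P-\bar P)$, which gives (ii). Finally, $\nabla\theta(x(T))=\varepsilon(\nu_2+O(r+A))$ and $\lambda^*=\lambda_\circ+O(r)$ at the final state. This gives (iv) for small $r$ and $\delta$.

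## Appendix C

The geometric error also changes the acceleration, which could reveal it to the controller. We construct a load that hides this change. On $[T_0,T]$, define

$$
\begin{aligned}
\psi&=a\big(t,x,\dot x,\tau,\theta^{[2]}(t,x)\big)-a(t,x,\dot x,\tau,0),\\
\psi^0&=a\big(t,x^\flat,\dot x^\flat,\tau^\flat,(\theta^0)^{[2]}(t,x^\flat)\big)-a(t,x^\flat,\dot x^\flat,\tau^\flat,0),
\end{aligned}
$$

and set both to zero before $T_0$. Properties (i) and (iii) give $\|\psi^0\|_{C^{p-2}}\le C\varepsilon$.

Write $a(\cdot,\pi)-a(\cdot,0)=H(\cdot,\pi)\pi$ with $H$ smooth. The two values of $\pi$ above are $O(\varepsilon)$. They differ by $O(\varepsilon A)$, by (i), (20) and $p\ge3$. The remaining arguments differ by $O(A)$. Hence $|\psi-\psi^0|\le C\varepsilon A$.

Let $P$ be the double primitive of $\psi-\psi^0$ that vanishes before $T_0$, and put

$$
w=-\psi^0-\bar P'',\qquad \omega=P-\bar P.
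$$

Both vanish before $T_0$, and $\psi+w=\ddot\omega$. By (22) with $B=C\varepsilon A$,

$$
\|w\|_{C^{p-2}}\le C(\varepsilon+c_0),\qquad |\omega|\le Cc_0h^p,\qquad |\dot\omega|\le Cc_0h^{p-1}.
$$

Drive the mechanism $(\theta,w)$ with the nominal torque, and call its path $x+z$. By (iii), $z=0$ up to $T_0$.

Let $\Gamma(t)$ be the derivative of $a$ with respect to velocity, evaluated at $(t,x,\dot x,\tau,\theta^{[2]}(t,x))$. It does not depend on $\tau$. It is Lipschitz on the window because $\ddot x$ and $\|\theta\|_{C^3}$ are bounded. As long as $z$ and $\dot z$ remain small,

$$
\ddot z=\Gamma\dot z+\ddot\omega+O(|z|+|\dot z|^2).
$$

Put $z_1=z-\omega$ and $z_2=\dot z-\dot\omega-\Gamma z$. Then, almost everywhere,

$$
\dot z_1=z_2+\Gamma z,\qquad \dot z_2=O(|z|+|\dot z|^2).
$$

The function $V=|z_1|+|z_2|$ therefore satisfies $V(T_0)=0$ and, while it remains small,

$$
\dot V\le C\big(V+|\omega|+|\dot\omega|^2\big)\le C(V+c_0\delta).
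$$

Gronwall's inequality gives $V\le Cc_0\delta$. Hence $|z|\le Cc_0\delta$ and $|\dot z|\le Ch^{p-1}$. For small $\delta$, these bounds keep $z$ and $\dot z$ small up to time $T$, which proves (21).
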